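# Agnostic online learning of LTI predictors without a stability margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time forecaster whose squared loss on every sequence in $[-1,1]^T$ exceeds that of the best linear time-invariant predictor with $k$ states by $O(k^8\log^{14}T)$, for all $k$ at once. No model is assumed for the data. The competing predictor may have any initial state and any poles in the closed unit disc. Allowing poles in a larger disc forces linear regret.

## I. Introduction

This paper shows how to compete efficiently with linear time-invariant (LTI) predictors on an arbitrary scalar time series. These predictors include ARMA forecasters and steady-state Kalman filters.

Informally, a forecaster sees $y_1,\dots,y_{t-1}$, predicts $y_t$, and pays the squared error. Its *regret* is its total loss minus that of the best $k$-state predictor in hindsight. Exponential weights [2] over a fine parameter grid have regret polynomial in $k$ and logarithmic in $T$, but the grid is exponentially large in $k$. The question is whether regret $\mathrm{poly}(k,\log T)$ is possible in time $\mathrm{poly}(k,T)$.

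The usual efficient method replaces the predictor by a finite autoregression, which works when the predictor forgets quickly. Anava et al. [1] assume that the moving-average coefficients satisfy $\sum_i|\beta_i|<1-\varepsilon$, and leave the removal of this condition open. Bounds for Kalman filters and observers obtained in this way [3]–[6] likewise depend on the forgetting rate of the competitor, even when the system producing the data is marginally stable.

Spectral filtering and preconditioning allow long memory, but restrict the eigenvalues [7]–[9], or pay $\sqrt T$ plus a multiple of the disturbance energy [10]. Convex programming recovers solutions of unknown linear recurrences when the noise is Gaussian [11]. To our knowledge, no method polynomial in both $k$ and $T$ was known to have regret below a power of $T$ against all non-explosive predictors on arbitrary sequences.

We answer the question affirmatively for the squared loss. The argument has three steps.

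1. The forecaster forces its own errors to have a nearly flat spectrum, whatever the data.
2. It builds, from past data, a small dictionary in which every low-order predictor is sparse. The dictionary is usable until the Gram matrix of the lagged data grows substantially.
3. Flatness limits the number of such growth events, if the number of lags is matched to the distance between the forecaster and the competitor.

We use several known ideas. Lemma II.1 is defensive forecasting [12] with the product update of [13]. Deriving loss bounds from tests is in the spirit of [14]. The dictionary draws on displacement structure [15], multipole expansions [16] and dyadic partitioning [17]. Recentring to obtain fast rates appears in [18], counting updates by determinants in [19], and contracting roots in notch filter design [20].

Section II formulates the problem. Section III gives the forecaster and its regret bound. Section IV contains an example, and Section V concludes. The lemmas are proved in the Appendix.

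## II. Online learning for linear dynamical systems

### A. The learning problem

Fix $T\ge2$ and $Y\ge1$. In round $t$ the forecaster receives a closed interval $I_t\subseteq[-Y,Y]$ of length $2$, chooses $\hat y_t\in I_t$, and observes an arbitrary $y_t\in I_t$. The basic case is $I_t=[-1,1]$. Moving intervals cover growing signals for which a crude forecast is available. Put
$$g_t=y_t-\hat y_t\in[-2,2],\qquad \tau=2TY,\qquad \ell=\ln\tau .$$

**Notation.** Data and error sequences are extended by zero outside $[1,T]$. For a set $J$ of times, $x_J=x\mathbf 1_J$, and $\|x\|_J$ and $\langle x,x'\rangle_J$ are the Euclidean norm and pairing over $J$. Without a subscript they are taken over $\mathbb Z$.

A power series $F=\sum_jF_jz^j$ acts by $(Fx)_t=\sum_jF_jx_{t-j}$. Its coefficient norms are $|F|_1$ and $|F|_2$, and $|F|_\infty$ is its supremum on the unit circle. Integrals are averages over that circle. The symbol $\lesssim$ hides absolute constants.

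An LTI predictor with $k$ states and errors $e_t$ has the form
$$x_{t+1}=Ax_t+Ke_t,\qquad e_t=y_t-Cx_t,\qquad x_1\in\mathbb R^k. \tag{1}$$

**Definition II.1 (Residual).** A sequence $e\in\mathbb R^T$ is a *residual of order $k$* if
$$(Qe)_t=(Py)_t\qquad(k<t\le T) \tag{2}$$
for real polynomials $P,Q$ of degree at most $k$ such that $P(0)=Q(0)=1$, $|P|_1\le\tau^k$, and $Q$ has no zero in the open unit disc.

**Remark II.1.** Taking generating functions in (1) gives (2) with $P=\det(I-zA)$ and $Q=\det(I-z(A-KC))$. So the definition covers (1) whenever the spectral radii satisfy $\rho(A-KC)\le1$ and $\rho(A)\le T$. There is no condition on matrix norms, Jordan blocks or $x_1$.

### B. Forecasting against tests

A *test* supplies, before $y_t$ is revealed, an affine function $\varphi_t:I_t\to[-\frac14,\frac14]$. Given $n\ge3$ tests, start with weights $w_j=1$. In round $t$ form $\Phi_t=\sum_jw_j\varphi_{j,t}$, and choose $\hat y_t$ to be

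- a zero of $\Phi_t$ in $I_t$, if there is one;
- the right endpoint of $I_t$, if $\Phi_t>0$ on $I_t$;
- the left endpoint, if $\Phi_t<0$ on $I_t$.

Then multiply each $w_j$ by $1+g_t\varphi_{j,t}(\hat y_t)$. We write $\varphi$ for the sequence of realized values $\varphi_t(\hat y_t)$, and set $\lambda=\ln n$.

**Lemma II.1.** For every test and every $t\le T$,
$$\langle g,\varphi\rangle_{[1,t]}\le\lambda+4\|\varphi\|_{[1,t]}^2 .$$

## III. A forecaster that competes with all LTI predictors

Our forecaster is this rule with two families of tests. If a proposed function does not map $I_t$ into $[-\frac14,\frac14]$, it is replaced by zero for that round.

**Whiteness tests.** For $1\le L\le T$, $0\le a<T$ and each of the $8L$ frequencies $\omega=2\pi i/(8L)$, use the constant functions
$$\varphi_t=\pm\frac1{128L}\sum_{j=1}^L\cos(j\omega)\,g_{t-j}\mathbf 1\{t-j>a\}.$$
For an interval $J\subseteq[1,T]$, let $E_J=\|g\|_J^2$ and
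$$S_{J,L}(\omega)=E_J+2\sum_{j=1}^L\langle g_J,z^jg_J\rangle\cos(j\omega).$$
This is the periodogram of $g_J$ truncated at degree $L$. Hence, for polynomials $f,u$ of degree at most $L$ with $u$ real,
$$\|fg_J\|^2=\int|f|^2S_{J,L},\qquad \langle g_J,ug_J\rangle=\int(\operatorname{Re}u)\,S_{J,L}. \tag{3}$$

**Lemma III.1 (Whiteness).** For all $J$, $L$ and $\omega$,
$$|S_{J,L}(\omega)-E_J|\le E_J/7+600\lambda L .$$

**Dictionaries.** Fix $1\le k,L\le T$ and $0\le a<b\le T$. The following objects are computed after round $b$.

Let $\mathcal P_L$ be the space of complex polynomials $v=\sum_{j=1}^Lv_jz^j$, with the Hilbert norm
$$\|v\|_{a,b}^2=\tau^{-4k}|v|_2^2+\|vy\|_{(a,b]}^2 .$$
Let $Z$ be multiplication by $z$ modulo $z^{L+1}$. It preserves this norm on the subspace where $v_L=(vy)_a=(vy)_b=0$. Extend that isometry to a unitary operator $U$ on $\mathcal P_L$. Then $Z-U$ has rank at most $3$. Put
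$$\mathcal V=\operatorname{range}(Z-U)+\mathbb Cz,\qquad \mathcal K_i=\mathcal V+U\mathcal V+\dots+U^{i-1}\mathcal V,$$
$$\nu=\lceil3\log_2\tau\rceil,\qquad s=\lceil\log_2(4\pi T)\rceil,\qquad m=1+13ks .$$

A *dyadic arc* is a half-open arc obtained from the unit circle by at most $s$ successive bisections. For such an arc $\Gamma$, let $\Pi_\Gamma$ be the corresponding spectral projector of $U$. Choose an orthonormal basis of $\mathcal S_\Gamma=\Pi_\Gamma\mathcal K_{k\nu}$. This space has dimension at most $4k\nu$, and disjoint arcs give orthogonal spaces.

Let $\mathcal M$ be the union of the spaces $\bigoplus_\Gamma\mathcal S_\Gamma$ over all partitions of the circle into at most $m$ dyadic arcs. Let $\hat h$ minimize over $\mathcal M$ the quantity
$$R(v)=\big(\tau^{-4k}|v|_2^2+\|vy-\hat y\|_{(a,b]}^2\big)^{1/2}.$$
Note that $\hat h$ is fitted to the forecaster's own past predictions.

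**Model tests.** For every $(k,L,a,b)$, use tests that vanish for $t\le b$ and, for $t>b$, map $p\in I_t$ to
$$\pm\frac{\operatorname{Re}(\psi y)_t}{40},\qquad \pm\frac{\operatorname{Im}(\psi y)_t}{40},\qquad \frac{\operatorname{Re}(\hat hy)_t-p}{300\Delta}.$$
Here $\psi$ ranges over the chosen basis vectors of all dyadic arcs, and $\Delta$ over $\{1,\dots,T\}$. We pad with zero tests so that the total number $n=O(T^6)$ is fixed in advance. Thus $\lambda\lesssim\ell$.

This completes the definition of the forecaster. For the analysis, call a real $h\in\mathcal P_L$ *$k$-rational* if $|h|_2\le\tau^{2k}$ and $h$ is the degree-$L$ truncation of
$$\frac{zB(z)}{\prod_{i=1}^k(1-\beta_iz)},\qquad \deg B<k,\quad |\beta_i|\le1-1/T .$$

**Lemma III.2 (Damping).** Let $e$ be a residual of order $k$ with $\|e\|^2\le4T$. Let $L\le T$ satisfy $\delta:=112k^2\ell/L\le1$. Then there are a $k$-rational $h\in\mathcal P_L$ and a real $u\in\mathcal P_L$ such that
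$$|1+u|_\infty\le2,\qquad |u|_2^2\le\delta,\qquad \int|\operatorname{Re}u|\le2\delta,$$
and $\xi=y-hy-e-ue$ satisfies $|\xi_t|\le\tau^{-3}$ for $L<t\le T$.

**Lemma III.3 (Sparsity).** For every $k$-rational $h$ there is $\tilde h\in\mathcal M$ with $\|h-\tilde h\|_{a,b}\le2k\tau^{-3}\|h\|_{a,b}$.

**Lemma III.4 (Using one dictionary).** Let $b\le b'\le T$, and suppose that $\|v\|_{a,b'}\le10\|v\|_{a,b}$ for all $v\in\mathcal P_L$. If $h$ is $k$-rational and $\|hy-\hat y\|_{(a,b']}\le\Delta$ for some $\Delta\in\{1,\dots,T\}$, then
$$\langle g,hy-\hat y\rangle_{(b,b']}\lesssim k\ell^2\Delta .$$

**Lemma III.5 (Counting dictionaries).** Let $G_0\preceq\dots\preceq G_q\preceq G\preceq MG_0$ be positive definite Hermitian forms, with $G_{j+1}\not\preceq100G_j$ for $j<q$. If $G\preceq25G_0$ on a subspace of codimension at most $n_0$, then $q\le n_0\ln M$.

We can now state the main result.

**Theorem III.1.** There is an absolute constant $c$ such that, for every data sequence, every $k\ge1$ and every residual $e$ of order $k$,
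$$\sum_{t=1}^T(y_t-\hat y_t)^2\le\sum_{t=1}^Te_t^2+c\,k^8\ln^{14}(2TY).$$

*Proof.* Let $D_0=c_0k^4\ell^7$, where $c_0$ is a sufficiently large absolute constant. Since $\|g\|^2\le4T$, we may assume $\|e\|^2\le4T$ and $D_0^2\le4T$. Put
$$d=e-g,\qquad D=\max(\|d\|,D_0),\qquad \Delta=\lceil3D\rceil .$$
Then $k\le T$, $D\le4\sqrt T$ and $\Delta\le T$. It suffices to prove
$$-\langle g,d\rangle\le D^2/2, \tag{4}$$
because then
$$\|g\|^2-\|e\|^2=-2\langle g,d\rangle-\|d\|^2\le D^2-\|d\|^2\le D_0^2 .$$

*Step 1: blocks.* For $i\ge0$, let $t_i$ be the first time $t$ at which $E_{[1,t]}\ge2^iD^2/64$, or $T$ if there is none. We have $E_{[1,t_1]}\le D^2/32+4\le D^2/16$. By Cauchy–Schwarz, $[1,t_1]$ contributes at most $D^2/4$ to (4).

At most $2\ell$ of the blocks $(t_{i+1},t_{i+2}]$ are nonempty. It remains to show that each contributes at most $D^2/(8\ell)$.

Fix a nonempty block and set
$$a=t_i,\quad b=t_{i+1},\quad b^*=t_{i+2},\quad E=2^iD^2/64,\quad L=2^iL_0,$$
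where $L_0=\lceil10^5k^2\ell^3\rceil$. For large $c_0$, and $\delta$ as in Lemma III.2,
$$\lambda L\le10^{-6}E,\qquad 5\delta E\le\frac{D^2}{10^4\ell^2},\qquad E_{(a,b]}\ge0.9E,\qquad E_{[1,b^*]}\le4.1E. \tag{5}$$
Since $g_t^2\le4$, both $a$ and $b-a$ are at least $0.2E\ge L$. In particular $L\le T$, and Lemma III.2 applies. Lemma III.1 gives
$$|S_{J,L}|\le5E\quad\text{for every interval }J\subseteq[1,b^*]. \tag{6}$$

For $f\in\mathcal P_L$, accounting for the two ends of the window gives
$$\|fg\|_{(a,b]}\ge\|fg_{(a,b]}\|-\|fg_{(a-L,a]}\|-\|fg_{(b-L,b]}\|.$$
By Lemma III.1, $S_{(a,b],L}\ge0.77E$, while $S_{J,L}\le605\lambda L$ for intervals $J$ of length $L$. Together with (3), (5) and (6), this yields
$$\|fg\|_{(a,b]}\ge\tfrac34\sqrt E\,|f|_2,\qquad \|fg\|_{[1,b^*]}\le\sqrt{5E}\,|f|_2. \tag{7}$$

*Step 2: few directions grow.* For $w\in\mathcal P_{L-k}$, put $v=Pw$ and $f=Qw$. By (2),
$$(vy)_t=(fe)_t=(fg)_t+(fd)_t\qquad(L<t\le T).$$
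The form $f\mapsto\|fd\|^2$ on $\mathcal P_L$ has trace at most $LD^2$. So at most $16LD^2/E=1024L_0$ of its eigenvalues exceed $E/16$. Requiring $f$ to be orthogonal to the corresponding eigenvectors ensures $\|fd\|\le\frac14\sqrt E|f|_2$.

The resulting vectors $v$ form a subspace of $\mathcal P_L$ of codimension at most $n_0=k+1024L_0$. On it, (7) gives
$$\|vy\|_{(a,b]}\ge\tfrac12\sqrt E\,|f|_2,\qquad \|vy\|_{(a,b^*]}\le\tfrac52\sqrt E\,|f|_2,$$
and therefore $\|v\|_{a,b^*}\le5\|v\|_{a,b}$. On the whole of $\mathcal P_L$ we have
$$\|v\|_{a,b^*}^2\le\tau^2|v|_2^2\le\tau^{6k}\|v\|_{a,b}^2 .$$

Set $b_0=b$. Let $b_{j+1}$ be the first $t\in(b_j,b^*]$ at which $\|v\|_{a,t}>10\|v\|_{a,b_j}$ for some $v$, and stop when there is no such time. By Lemma III.5, the last index satisfies
$$q\le6k\ell n_0\lesssim k^3\ell^4. \tag{8}$$

*Step 3: the contribution of the block.* Take $h,u,\xi$ from Lemma III.2. On $(a,b^*]$,
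$$-d=(hy-\hat y)+ug+ud+\xi. \tag{9}$$
By (5) and (7), it follows that
$$\|hy-\hat y\|_{(a,b^*]}\le2D+\sqrt{5\delta E}+1\le\Delta .$$

The block consists of the times $b_1,\dots,b_q$ and $q+1$ possibly empty intervals. Each single time contributes at most $2\Delta$ to $\langle g,hy-\hat y\rangle$. On the interval following $b_j$, Lemma III.4 applies with the dictionary of $(k,L,a,b_j)$. By (8),
$$\langle g,hy-\hat y\rangle_{(b,b^*]}\lesssim k^4\ell^6D .$$
The implied constant does not depend on $c_0$. So this term is at most $D^2/(16\ell)$ when $c_0$ is large.

For the other terms in (9), write $J=(b,b^*]$. Applying (3) and (6) to $[1,b^*]$ and $[1,b]$ and subtracting gives $|\langle g,ug\rangle_J|\le20\delta E$. The filter $u$ and its adjoint have the same modulus on the circle, so
$$|\langle g,ud\rangle_J|\le\|ug_J\|\,\|d\|\le\sqrt{5\delta E}\,D .$$
Finally,$|\langle g,\xi\rangle_J|\le1$. By (5), these three bounds sum to at most $D^2/(16\ell)$. The block thus contributes at most $D^2/(8\ell)$, which proves (4). ∎

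### A. Discussion of the regret bound

*a) The condition on the poles.* The closed unit disc cannot be replaced by any larger disc.

**Lemma III.6.** For every $\rho_0>1$ there is $c'>0$ with the following property. Every forecaster, even a randomized one, has expected regret at least $c'T-4$ on some sequence in $[-1,1]^T$, against the one-state predictors (1) with $x_1=0$, $|A|<1$ and $|A-KC|\le\rho_0$.

*b) Generalization without mixing.* Let $(y_t)$ be any strictly stationary process with values in $[-1,1]$. For each $t\le T$, run the forecaster on the $t-1$ observations preceding $y_T$ and take its next forecast. Let $\bar y$ be the mean of these $T$ forecasts.

By convexity and stationarity, $\mathbf E(y_T-\bar y)^2\le\mathbf E\|g\|^2/T$. Consider any $k$-state predictor with $\rho(A-KC)<1$ and $\rho(A)\le T$, run from the infinite past, with mean squared error $\mathcal L$. Its errors satisfy (2), so
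$$\mathbf E(y_T-\bar y)^2\le\mathcal L+\frac{c\,k^8\ln^{14}(2T)}T .$$
This requires neither ergodicity nor a correctly specified model.

*c) Limitations.* The exponents and constants are large, and we do not claim they are optimal. The theorem concerns scalar series without exogenous inputs, because Step 2 uses the fact that the regressors are lags of the predicted series.

### B. Computing the forecasts

Each of the at most $T^4$ dictionaries requires linear algebra in dimension $L\le T$. Only the minimization over $\mathcal M$ needs explanation.

Let $v^\circ$ be the unconstrained minimizer of $R$, which is a ridge regression estimate. Then
$$R(v)^2=R(v^\circ)^2+\|v-v^\circ\|_{a,b}^2 .$$
Give each dyadic arc $\Gamma$ a score equal to the squared norm of the projection of $v^\circ$ on $\mathcal S_\Gamma$. We need a partition into at most $m$ arcs with maximal total score. Dynamic programming over the $O(T)$ arcs and the budgets $1,\dots,m$ finds one: an arc is either kept, or its budget is divided between its halves.

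The running time is therefore polynomial in $T$, with an exponent independent of $k$. We use the real-number model with exact spectral decompositions, and do not analyse rounding errors.

## IV. Illustrative example

Let $y_t=(\sigma_t-\sigma_{t-1})/2$ with independent uniform signs $\sigma_t$. Then $e_t=\sigma_t/2$ is a residual of order one, with $P=1$ and $Q=1-z$, and its loss is $T/4$.

For a fixed real $h\in\mathcal P_L$, the polynomial $(1-h)(1-z)$ has constant term $1$, and its other $L+1$ coefficients sum to $-1$. The stationary mean squared error of $h$ is therefore at least $\frac14+\frac1{4(L+1)}$. Balancing this bias against an estimation cost of order $L$ explains why the usual reduction to regression gives only $\sqrt T$.

Theorem III.1 gives loss $T/4+O(\log^{14}T)$, even if an adversary chooses the signs.

## V. Conclusions and future work

For the squared loss, a polynomial-time forecaster can compete with all non-explosive $k$-state predictors of Remark II.1 at a cost of $\mathrm{poly}(k,\log T)$. Neither a stochastic model nor a stability margin is needed. Vector observations, adversarial exogenous inputs and the optimal exponents remain open.

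## Appendix: Proofs

**Proof of Lemma II.1.** In each of the three cases, $g_t\Phi_t(\hat y_t)\le0$. The weights stay positive and their sum does not increase, so each is at most $n$. Take logarithms, and use $g_t^2\le4$ and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. ∎

**Proof of Lemma III.1.** Write $J=(a,b]$, $S=S_{J,L}$ and $\Theta=\max_\omega|S(\omega)-E_J|$. The whiteness tests are bounded by $1/64$, so they are never replaced by zero. For the test with parameters $L,a,\omega$ and the plus sign, the definition of $S$ and (3) give
$$S(\omega)-E_J=256L\langle g,\varphi\rangle_{[1,b]},\qquad \|\varphi\|_{[1,b]}^2\le\frac{E_J+\Theta}{128^2L}.$$
Applying Lemma II.1 with both signs bounds $|S-E_J|$ on the frequency grid by $256\lambda L+(E_J+\Theta)/16$.

Bernstein's inequality for trigonometric polynomials gives $|S'|\le L\Theta$. Every frequency is within $\pi/(8L)$ of the grid, so $\Theta$ is at most twice the maximum on the grid. Hence $\Theta\le512\lambda L+(E_J+\Theta)/8$, and the claim follows by rearranging. ∎

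**Proof of Lemma III.2.** Write $Q=\prod_{i=1}^k(1-\alpha_iz)$ with $|\alpha_i|\le1$. Let $r=\exp(-28k\ell/L)$ and $Q_r(z)=Q(rz)$. Then $1-\sqrt r\ge1/T$ and $r^{-2k}\le1+\delta$.

Expanding $1/Q_r=\sum_j\gamma_jz^j$ as a product of geometric series gives
$$\sum_j|\gamma_j|r^{-j/2}\le(1-\sqrt r)^{-k}\le T^k,\qquad \sum_{j>L/2}|\gamma_j|\le T^kr^{L/4}\le\tau^{-6k}. \tag{10}$$

Let $1-h$ and $1+u$ be the degree-$L$ truncations of $P/Q_r$ and $Q/Q_r$. We have $|P|_1,|Q|_1\le\tau^k$ and $k\le L/2$. So each discarded tail has $|\cdot|_1$-norm at most $\tau^{-5k}$. Also $|h|_2\le\tau^{2k}$ and $1-P/Q_r=(Q_r-P)/Q_r$, which shows that $h$ is $k$-rational.

The sequences $y$ and $e$ are bounded by $\tau$. Within $[1,T]$, the sequence $Py-Qe$ is supported on $[1,k]$ and bounded by $2\tau^{k+1}$. By (10), $(Py-Qe)/Q_r$ is at most $2\tau^{1-5k}$ in modulus at times $L<t\le T$. Adding the effect of the two tails gives $|\xi_t|\le4\tau^{1-5k}\le\tau^{-3}$.

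For $|w|\le1$ we have $|1-w|\le|r^{-1}-w|$, and hence $|Q/Q_r|_\infty\le r^{-k}$. Since $Q/Q_r$ has constant term $1$, Parseval's identity gives $|u|_2^2\le r^{-2k}-1\le\delta$. Moreover,
$$|1+u|_\infty\le r^{-k}+\tau^{-5k}\le1+\delta\le2 .$$
Thus $\operatorname{Re}u\le\delta$. As $\operatorname{Re}u$ has mean zero, $\int|\operatorname{Re}u|\le2\delta$. ∎

**Proof of Lemma III.3.** Put $W=\prod_i(1-\beta_iz)$. The definition of $h$ gives $W(Z)h=B(Z)z$. For every $v\in\mathcal P_L$,
$$(Z^i-U^i)v=\sum_{j<i}U^j(Z-U)Z^{i-1-j}v\in\mathcal K_i .$$
Since $B(U)z\in\mathcal K_k$, it follows that $W(U)h\in\mathcal K_k$.

Starting from the whole circle, bisect an arc of length $x$ and left endpoint $\zeta_0$ whenever $|1-\beta_i\zeta_0|<2x$ for some $i$. No arc at depth $s$ is bisected, because there $2x\le1/T$.

At a given depth, the endpoints that satisfy this condition for one $i$ are within chord distance $4x$ of each other, hence within arc distance $2\pi x$. There are at most $13$ of them. The final partition therefore has at most $m$ arcs.

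On a final arc $\Gamma$, the affine functions
$$\eta_i(\zeta)=\frac{\beta_i(\zeta-\zeta_0)}{1-\beta_i\zeta_0}$$
have modulus at most $\frac12$. The polynomial
$$p_\Gamma=\prod_{i=1}^k\frac{1+\eta_i+\dots+\eta_i^{\nu-1}}{1-\beta_i\zeta_0}$$
has degree at most $k(\nu-1)$ and satisfies $p_\Gamma W=\prod_i(1-\eta_i^\nu)$. So $|p_\Gamma W-1|\le2k2^{-\nu}\le2k\tau^{-3}$ on $\Gamma$.

Define
$$\tilde h=\sum_\Gamma\Pi_\Gamma\,p_\Gamma(U)W(U)h .$$
Each $p_\Gamma(U)W(U)h$ lies in $\mathcal K_{k\nu}$, so $\tilde h\in\mathcal M$. The spectral theorem for $U$ gives the error bound. ∎

**Proof of Lemma III.4.** We have $R(h)\le2\Delta$ and $\|h\|_{a,b}\le1+\Delta+Y\sqrt T\le2\tau$. Lemma III.3 provides $\tilde h\in\mathcal M$ with $\|h-\tilde h\|_{a,b}\le1/T$.

The number $R(v)$ is the Euclidean distance from $(\tau^{-2k}v,(vy)_{(a,b]})$ to $(0,\hat y_{(a,b]})$. The triangle inequality therefore gives $R(\hat h)\le R(\tilde h)\le3\Delta$, and
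$$\|\tilde h-\hat h\|_{a,b}\le6\Delta,\qquad \|h-\hat h\|_{a,b}\le7\Delta .$$

On $J=(b,b']$, decompose
$$hy-\hat y=\operatorname{Re}\big((h-\tilde h)y\big)+\operatorname{Re}\big((\tilde h-\hat h)y\big)+\big(\operatorname{Re}(\hat hy)-\hat y\big).$$
The pairing of the first term with $g$ is at most $2\sqrt T\cdot10/T\le20$.

For the second term, each basis vector $\psi$ satisfies $\|\psi y\|_J\le10$. Its tests are thus never replaced by zero on $J$, and have norm at most $\frac14$ there. Lemma II.1 gives $|\langle g,\psi y\rangle_J|\le160\lambda$.

The common refinement of the partitions of $\tilde h$ and $\hat h$ has at most $2m$ dyadic arcs, and refining a partition enlarges $\bigoplus_\Gamma\mathcal S_\Gamma$. So $\tilde h-\hat h$ is a combination of at most $8mk\nu$ orthonormal basis vectors. By Cauchy–Schwarz, the second term contributes at most $960\lambda\Delta\sqrt{8mk\nu}$.

The third term has norm at most $71\Delta$ on $J$. Hence $|\operatorname{Re}(\hat hy)_t-p|\le73\Delta$ for $t\in J$ and $p\in I_t$. The test with denominator $300\Delta$ is therefore never replaced by zero on $J$, and Lemma II.1 bounds this contribution by $600\lambda\Delta$.

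The result follows from $\lambda,\nu\lesssim\ell$ and $m\lesssim k\ell$. ∎

**Proof of Lemma III.5.** Choose coordinates in which $G_0=I$. For a matrix with eigenvalues $\mu_1\ge\mu_2\ge\cdots\ge1$, define
$$\Psi=\sum_i\ln\max(\mu_i/25,1).$$
This function is monotone in the semidefinite order, and $\Psi(G_0)=0$. By the min–max principle, at most $n_0$ eigenvalues of $G$ exceed $25$. So $\Psi(G)\le n_0\ln M$.

The matrix $G_j^{-1/2}(G_{j+1}-G_j)G_j^{-1/2}$ has an eigenvalue above $99$. Hence there is a vector $x$ with $G_j+xx^*\preceq G_{j+1}$ and $\det(G_j+xx^*)>100\det G_j$.

Let $\mu_i$ and $\mu_i'$ be the eigenvalues of $G_j$ and $G_j+xx^*$. Rank-one interlacing gives $\mu'_{i+1}\le\mu_i$, so
$$\prod_i\frac{\min(\mu_i',25)}{\min(\mu_i,25)}\le25 .$$
Since $\mu=\min(\mu,25)\max(\mu/25,1)$, we obtain $\Psi(G_{j+1})\ge\Psi(G_j)+\ln4$. Summing over $j$ proves the lemma. ∎

**Proof of Lemma III.6.** Put
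$$r_1=1/\rho_0,\qquad r_2=(1+r_1)/2,\qquad \sigma=(1-r_2)(r_2-r_1)/4 .$$
Let $y_1=-(r_1+r_2)/2$ and $y_2=1$, and let $y_3,\dots,y_T$ be independent and uniform on $\{\pm\sigma\}$. Every forecaster has expected loss at least $\sigma^2(T-2)$.

Let $y(z)=\sum_ty_tz^t$. For every choice of signs, $y(z)/z$ is negative at $r_1$ and positive at $r_2$. So it has a zero $x\in(r_1,r_2)$.

Take $A=x$ and $A-KC=1/x$. The errors of this predictor are the coefficients of the polynomial $y(z)(1-xz)/(1-z/x)$. The fraction has modulus $x$ on the unit circle, so
$$\|e\|^2=x^2\|y\|^2\le r_2^2(2+\sigma^2T).$$
The expected regret is at least $(1-r_2^2)\sigma^2T-4$, and some fixed choice of signs attains at least this value. ∎
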